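Claude

*Autonomous unpublished manuscript*

Functional Analysis

# Dimension-free sparse approximation of signals with generic complex coefficients

**Abstract**

Suppose that a signal combines $k$ columns of an arbitrary $m\times n$ matrix with generic complex coefficients, such as independent Gaussians of unknown variances. We give a randomized algorithm that approximates it with $k(n/k)^{o(1)}$ columns on average, in time polynomial in the dimensions and the number of digits of accuracy. The bound on the number of columns does not depend on the support, the accuracy, or the coherence and conditioning of the matrix. In particular, if $n=O(m)$ and every $m$ columns are independent, then noiseless signals with $cm$ generic complex coefficients are recovered exactly with probability $0.99$. Conditioning and dynamic range affect only the running time, through their logarithms. Real Gaussian coefficients and random phases are handled with additional logarithmic losses.

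**Résumé**

**Approximation creuse, indépendante de la dimension, de signaux à coefficients complexes génériques.** Un algorithme probabiliste approche une combinaison à coefficients complexes génériques de $k$ colonnes d'une matrice $m\times n$ quelconque en utilisant en moyenne $k(n/k)^{o(1)}$ colonnes. Son coût est polynomial en les dimensions et en le nombre de chiffres de précision.

## 1. Introduction

Throughout, the dictionary $\Phi$ is a complex $m\times n$ matrix with unit-norm columns $\varphi_1,\dots,\varphi_n$, and $\Phi_S$ is the submatrix with columns indexed by $S$. The norm $\|\cdot\|$ is Euclidean, inner products are linear in the first argument, and $C$ denotes absolute constants. Running times refer to exact arithmetic, including elementary functions and spectral decompositions.

We observe $y=\Phi x+\nu$, where $\nu$ is noise and $x$ is a random vector supported on a fixed unknown set $T$ with $|T|\le k$. For $\lambda\ge1$, call $x$ *$\lambda$-generic* if the following holds for each $t\in T$. Conditionally on $\nu$ and the other coefficients, $x_t$ has a density $\rho$ on $\mathbb C$ with

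$$\rho(s)\le \lambda a^{-2}(1+|s|/a)^{-4}\quad\text{for some } a>0 .$$

The scale $a$ is unknown and may vary with $t$. For fixed noise, independent centered complex Gaussians of any variances are $2$-generic; compare the generic signals of [17]. A fixed vector whose entries receive independent complex Gaussian perturbations of relative size $\delta\le1$ is $C\delta^{-2}$-generic, as in smoothed analysis [14].

**Theorem 1.1** *(Generic signals in arbitrary dictionaries).* *A randomized algorithm takes $\Phi$, $y$, $k\le n$ and $\varepsilon\in(0,\frac12]$, runs in expected time polynomial in $m$, $n$ and $\log(1/\varepsilon)$, and returns a set $S$ with the following properties. Let $x$ be $\lambda$-generic, and let $G$ be the event $\{\|x\|_1\le1,\ \|\nu\|\le\varepsilon\}$. Then $\operatorname{dist}(y,\operatorname{range}\Phi_S)\le6\varepsilon$ on $G$, and*

$$\mathbb E\big[|S|\,\mathbf 1_G\big]\le\lambda k\exp\big(C\sqrt{L\log L}\big),\qquad L=\log(16n/k).$$

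The condition $\|x\|_1\le1$ only fixes the units. For fixed $\lambda$, the overhead depends on the ratio $n/k$ alone. In Section 5 we deduce exact recovery at sparsity proportional to $m$, which is the optimal order, whenever $n=O(m)$ and every $m$ columns are independent.

One real degree of freedom per coefficient suffices for a slightly weaker bound. Call $x$ *weakly $\lambda$-generic* if, for some $a>0$, each conditional law is carried by the real axis or by the circle $|s|=a$, with density at most $\lambda a^{-1}(1+|s|/a)^{-3}$ with respect to length. With $\lambda=3$, this covers independent centered real Gaussians, as well as arbitrary magnitudes with independent uniform phases.

**Theorem 1.2** *(Real coefficients and random phases).* *With different parameters in the algorithm, Theorem 1.1 holds for weakly $\lambda$-generic $x$ with the bound*

$$\mathbb E\big[|S|\,\mathbf 1_G\big]\le\lambda k(\log16n)^C\exp\big(C\sqrt{\log(n/k)\log\log16n}\big).$$

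Tropp's estimates for random submatrices [15,16] lead to recovery by $\ell_1$ minimization at sparsity of order $m/\log n$; see also [1]. That analysis uses a random support, random signs or phases, and a dictionary of small coherence and small norm. For tight frames of coherence $O(n^{-1/2})$, linear sparsity is reached in [18]. Our theorems retain only the randomness of the coefficients.

For general matrices, Natarajan's greedy bound [12] grows with the conditioning and with $\log(1/\varepsilon)$. The closest work is that of Chandrasekaran, Meka and Stavropoulos [2]. They treat an arbitrary matrix, a uniformly random support and arbitrary coefficients, and obtain small prediction error from about $k^4$ rows. Their theorem does not give exact recovery.

Some hypothesis on the signal is needed. For every $\delta>0$, it is NP-hard to distinguish signals that combine $\delta n$ columns from signals that require $(1-\delta)n$ columns; this is [9], restated for a parity-check matrix. See [8] for hardness when an error is allowed.

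Our algorithm repeatedly changes the inner product so that the columns are spread out, and increases the weights of columns correlated with the signal. The difficulty is that the inner product then depends on $x$, and so can make the true columns cancel. We show that this requires the algorithm to have learned a coefficient accurately, which is unlikely unless the weight of the corresponding column has grown.

The change of geometry is related to Forster's transform [7] and to leverage reweighting [4]. The weights follow Clarkson [3], and the inner loop is a matching pursuit [11]. Limiting what is learned by means of noisy tests is an idea from adaptive data analysis [6].

## 2. Preliminaries

A *state* is a pair of vectors $p\in[k/n,1]^n$ and $d\in[k/n,\infty)^n$. It determines

$$\Sigma=I+\sum_jd_j\varphi_j\varphi_j^*,\qquad v_j=\Sigma^{-1/2}\varphi_j,\qquad u_j=\frac{v_j}{\|v_j\|},\qquad \ell_j=d_j\|v_j\|^2 .$$

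We also write $w=\Sigma^{-1/2}y$ and $Z_j=\langle w,u_j\rangle$. An index $j$ is *active* if $\|v_j\|>\varepsilon$. To *balance* a state, double $d_j$ for the first active $j$ with $\ell_j<p_j$, and repeat until there is none. This procedure does not use $y$.

**Proposition 2.1** *(Balancing).* *Suppose that $\ell_j\le2p_j$ for all $j$. Balancing preserves these inequalities, never reactivates an index, and terminates in a state, called balanced, where*

$$\sum_{j\text{ active}}p_ju_ju_j^*\preceq I. \tag{1}$$

*In a balanced state, every index with $p_j=1$ is inactive.*

**Proof.** Doubling $d_j$ increases $\Sigma$, so no $\|v_i\|$ increases and $\ell_j$ at most doubles. The identity $\sum_jd_jv_jv_j^*=I-\Sigma^{-1}$ gives $\ell_j<1$. Hence $j$ is inactive once $d_j\ge\varepsilon^{-2}$, and the procedure terminates. At the end, $p_j\le\ell_j<1$ for active $j$, and the same identity gives (1). □

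A random submatrix converts a state into a set of columns. The following identities are known [5], and the distribution can be sampled in polynomial time [10].

**Proposition 2.2** *(Determinantal submatrices).* *Let $B=\Phi\operatorname{diag}(d)^{1/2}$, and draw $S$ with probability $\det(B_S^*B_S)/\det\Sigma$. Then*

$$\mathbb E|S|=\sum_j\ell_j,\qquad \mathbb E\operatorname{dist}(y,\operatorname{range}\Phi_S)^2=\|w\|^2 .$$

**Proof.** For the first identity, differentiate $\det(I+\theta BB^*)=\sum_S\theta^{|S|}\det(B_S^*B_S)$ at $\theta=1$. For the second, append the column $y$ to $B$ and set $\theta=1$. The new terms are $\det(B_S^*B_S)\operatorname{dist}(y,\operatorname{range}\Phi_S)^2$, and their sum is $\det(\Sigma+yy^*)-\det\Sigma=\|w\|^2\det\Sigma$. □

Next we construct the success probability of a noisy test.

**Proposition 2.3** *(Soft threshold).* *For $\tau\ge2$ there is a twice continuously differentiable $g:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\tau,\infty)$, such that*

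$$(g')^2\le H\,g(1-g)\quad\text{and}\quad|g''|\le H,\qquad\text{where } H=C\big(g+\mathrm e^{-2\tau}\mathbf 1_{[0,1]}\big).$$

**Proof.** Fix a nondecreasing, twice continuously differentiable spline $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set $g=\sin^2\theta$, where

$$\theta(\xi)=\frac\pi2\,\chi(\xi)\exp\Big(-\int_0^{\tau-\xi}\chi\Big).$$

Then $(g')^2=4(\theta')^2g(1-g)$ and $|g''|\le2(\theta')^2+2\theta|\theta''|$. On $[1,\infty)$ we have $|\theta'|+|\theta''|\le C\theta$ and $\theta^2\le Cg$. On $[0,1]$, each of $\theta,|\theta'|,|\theta''|$ is at most $C\mathrm e^{-\tau}$. □

Finally, we bound Shtarkov's sum [13], which measures what an experiment reveals about a parameter $s\in\mathbb C=\mathbb R^2$. Consider a random descent in a finite tree. Each internal node is either *neutral*, with transition probabilities independent of $s$, or a *test*, with two children of probabilities $f(s)$ and $1-f(s)$, where $f$ is twice continuously differentiable. Let $P_s(\omega)$ be the probability of the leaf $\omega$. All squares below have sides parallel to the axes, and an *arc* is a segment or a circular arc.

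**Proposition 2.4** *(Sum of maximum likelihoods).* *Suppose that each test has a function $\iota(s)$ with $|\nabla f|^2\le\iota f(1-f)$ and $|\partial_1\partial_2f|\le\iota$. Suppose that, for every $s$, the sum of $\iota(s)$ over the visited tests has expectation at most $J$. Then*

$$\sum_\omega\sup_{s\in Q}P_s(\omega)\le\begin{cases}2+4R^2J&\text{if $Q$ is a square of side }R,\\ 1+R\sqrt J&\text{if $Q$ is an arc of length }R.\end{cases}$$

**Proof.** Fix $s$, and first assume that $0<f(s)<1$ at all tests. Write $P_s(\omega)=\prod_i\pi_i$ as a product of transition probabilities. The vectors $\xi_i=\nabla\log\pi_i$ are martingale differences, and at a test the conditional mean of $|\xi_i|^2$ is at most $\iota$. Thus $U=\sum_i\xi_i$ satisfies $\mathbb E|U|^2=\mathbb E\sum_i|\xi_i|^2\le J$. Moreover,

$$\frac{\nabla P_s}{P_s}=U,\qquad \frac{\partial_1\partial_2P_s}{P_s}=U_1U_2-\sum_i\xi_{i,1}\xi_{i,2}+\sum_i\frac{\partial_1\partial_2\pi_i}{\pi_i}.$$

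Therefore $\sum_\omega|\nabla P_s(\omega)|\le\sqrt J$ and $\sum_\omega|\partial_1\partial_2P_s(\omega)|\le J/2+J/2+2J=3J$. To remove the positivity assumption, replace $f$ by $\delta+(1-2\delta)f$, which admits the same $\iota$, and let $\delta\to0$.

On an arc, $\sup|F|$ is at most the average of $|F|+R|F'|$. Applying this in each variable, on a square it is at most the average of $|F|+R|\partial_1F|+R|\partial_2F|+R^2|\partial_1\partial_2F|$. Take $F(s)=P_s(\omega)$ and sum over $\omega$. □

## 3. The algorithm

The algorithm has parameters $\tau\ge2+\log(n/k)$ and $A\ge2$, which are fixed in Section 4. It sets $p_j=d_j=k/n$, balances, and performs *sweeps* as long as $\|w\|>4\varepsilon$. It then draws sets from Proposition 2.2, and returns the first with $\operatorname{dist}(y,\operatorname{range}\Phi_S)^2\le2\|w\|^2$.

A sweep has three steps. The vectors $w$ and $u_j$ stay fixed until the final balancing.

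**Step 1.** Draw a depth $z\in\{1,\frac12,\frac14,\dots\}$ with $\mathbb P\{z\le\sigma\}=\sigma^2$ for each $\sigma$ in this set. Initialize a vector $\hat w=0$ and a matrix $W=0$. At any moment, call $j$ *saturated* if $u_j^*\mathrm e^Wu_j\ge2$.

**Step 2.** Run one stage for each $\sigma=1,\frac12,\dots,z$. A test is a triple $(j,\zeta,b)$ with $j$ active, $\zeta\in\{\pm1,\pm\mathrm i\}$ and $b\in\{-2\tau,3\tau\}$. Put

$$X=\sigma^{-1}\operatorname{Re}\langle w,\zeta u_j\rangle,\qquad\hat X=\sigma^{-1}\operatorname{Re}\langle\hat w,\zeta u_j\rangle .$$

The test is *due* if it has not been performed in this stage, $j$ is unsaturated, and $\hat X\le b-1$. As long as some test is due, perform the first one in a fixed order. It succeeds with probability $g(X-b)$. On success, add $\sigma\zeta u_j$ to $\hat w$ and add $u_ju_j^*$ to $W$.

**Step 3.** Call $j$ *loud* if $\operatorname{Re}\langle\hat w,\zeta u_j\rangle\ge(2\tau+1)z$ for one of the four values of $\zeta$. For each active $j$, set

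$$q_j=u_j^*(\mathrm e^W-I)u_j+\mathbf 1\{j\text{ loud}\},\qquad p_j\leftarrow\min\{1,\ p_j(1+Aq_j)\}.$$

Then balance.

A sweep uses $y$ only through the probabilities $g(X-b)$. Given the initial state, the depths and test outcomes determine every later state.

**Lemma 3.1.** *A sweep from a balanced state has the following properties.*

(i) *If $j$ is active and $q_j<1$, then $|\operatorname{Re}Z_j|<4\tau z$ and $|\operatorname{Im}Z_j|<4\tau z$ almost surely.*

(ii) *If $\|y\|\le2$ and $j$ is active, then $\mathbb P\{q_j\ge1\}\ge|Z_j|^2/(144\tau^2)$.*

(iii) *The expected increase of $\sum_jp_j$ is at most $9A\|w\|^2$.*

**Proof.** Jensen's inequality gives

$$u_j^*\mathrm e^Wu_j\ge\exp(u_j^*Wu_j). \tag{2}$$

So an index with a successful test stays saturated for the rest of the sweep. At the end of the last stage no test is due. Consequently, if $j$ is then unsaturated, each of its tests with $\hat X\le b-1$ was performed in that stage and failed, which forces $X<b+\tau$.

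If $q_j<1$, then $j$ is unsaturated and not loud, so $\hat X<2\tau+1\le3\tau-1$ for every $\zeta$. Taking $b=3\tau$ gives (i). It follows that $q_j\ge1$ whenever $z\le|Z_j|/(6\tau)$. Since $\mathbb P\{z\le u\}\ge u^2/4$ for $0\le u\le1$, we obtain (ii).

If $j$ is unsaturated and loud, the test $(j,-\zeta,-2\tau)$ shows that $|Z_j|\ge z$. If $j$ is saturated, then $u_j^*(\mathrm e^W-I)u_j\ge1$. In every case,

$$q_j\le2u_j^*(\mathrm e^W-I)u_j+\mathbf 1\{|Z_j|\ge z\}.$$

By the Golden–Thompson inequality, a success increases $\operatorname{tr}\mathrm e^W$ by at most $(\mathrm e-1)u_j^*\mathrm e^Wu_j<4$. If $N$ is the number of successes, (1) therefore gives

$$\sum_{j\text{ active}}p_jq_j\le8N+\sum_{j\text{ active}}p_j\mathbf 1\{|Z_j|\ge z\}.$$

The last sum has mean at most $\sum_{j\text{ active}}p_j|Z_j|^2\le\|w\|^2$.

A success requires $X-\hat X\ge1$, so it decreases $\|w-\hat w\|^2$ by at least $\sigma^2$. Imagine running all stages $\sigma=1,\frac12,\dots$ first and drawing $z$ afterwards. Then $\sum\sigma^2\le\|w\|^2$, summed over all successes, and a success at scale $\sigma$ is counted with probability $\sigma^2$. Hence $\mathbb EN\le\|w\|^2$, which proves (iii). □

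Each occurrence of $q_j\ge1$ at least triples $p_j$ or makes $j$ inactive. Thus

$$\text{for each $j$, the event $q_j\ge1$ occurs in at most $\tau$ sweeps.} \tag{3}$$

On $G$, the noise and the inactive columns contribute to $w$ a vector of norm at most $2\varepsilon$. As long as $\|w\|>4\varepsilon$, taking the inner product with $w$ yields

$$\|w\|^2\le2\sum_{t\in T\text{ active}}|x_t|\,\|v_t\|\,|Z_t|. \tag{4}$$

**Running time.** Let $Z_*=\max_{j\text{ active}}|Z_j|$, with $Z_*=0$ if no index is active. If $\|y\|>2$, or if $Z_*=0$ while $\|w\|>4\varepsilon$, then $G$ fails and we return all columns.

Otherwise, no test succeeds in the stages with $\sigma>Z_*/2$. We may skip these stages and condition on $z\le Z_*/2$ without changing the law of the output. By Lemma 3.1(ii), each such sweep gives $q_j\ge1$ for some $j$ with probability at least $1/(36\tau^2)$. By (3), the expected number of sweeps is at most $36n\tau^3$. Each has $4/3$ stages on average, and a stage has at most $8n$ tests. The whole run has $O(n\log(n/\varepsilon))$ doublings. Since we shall take $\tau=O(\log16n)$, the expected time is polynomial.

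**The output.** On $G$ the algorithm therefore reaches $\|w\|\le4\varepsilon$. By Markov's inequality, each final draw is accepted with probability at least $\frac12$. Conditionally on the data and the final state,

$$\operatorname{dist}(y,\operatorname{range}\Phi_S)\le6\varepsilon,\qquad\mathbb E|S|\le2\sum_j\ell_j\le4\sum_jp_j. \tag{5}$$

It remains to bound the final total weight. For this we use the version that skips nothing.

## 4. The cost of one coefficient

Take $\Lambda=1$ for Theorem 1.1 and $\Lambda=\lceil\log_22n\rceil$ for Theorem 1.2. Let $C_*\ge1$ be the constant of Lemma 4.3 below, which depends only on the constant in Proposition 2.3. Set

$$\tau=\tau_0+\log\frac nk+4\log\Lambda,\qquad\Omega=200C_*\tau,\qquad\kappa=\Omega^{-4}\Lambda^{-2},$$

$$\alpha=\sqrt{\tau^{-1}\log(1/\kappa)},\qquad A=\kappa^{-1-1/\alpha}.$$

The absolute constant $\tau_0\ge2$ is chosen so that $\mathrm e^{\tau/2}\ge\Omega^4$ whenever $\tau\ge\tau_0$. Then

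$$\mathrm e^{-\tau}\le\kappa,\qquad(A\kappa)^{-\alpha}=\kappa,\qquad A\Lambda\Omega^3(n/k)^\alpha\le\exp\big(4\sqrt{\tau\log(1/\kappa)}\big). \tag{6}$$

Fix an index $t$ and a vector $y_0$. Run sweeps on $y=y_0+s\varphi_t$ from any balanced state, ignoring the stopping rule, and write $\mathbb E_s$ for the expectation over the algorithm's randomness. Let $Y_h$ be the sum of $\|v_t\||Z_t|$ over those of the first $h$ sweeps in which $t$ is active. Put $D=\{s:\|y_0+s\varphi_t\|\le2\}$.

**Theorem 4.1.** *For every balanced initial state $(p,d)$, every $h$, and every square $Q$ of side $R\le1$,*

$$\int_{Q\cap D}\mathbb E_sY_h\,\mathrm ds\le\Omega^3p_t^{-\alpha}R .$$

The proof divides the run at a time adapted to $R$. We may assume that $t$ is active. At the start of a sweep, let $z_*$ be the largest power of $2$ not exceeding $\|v_t\|R/\Omega$. The sweep is *deep* if $z\le z_*$. The *epoch* ends after the first deep sweep, or when $t$ becomes inactive, or after $h$ sweeps, whichever comes first.

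The transcript $\omega$ of the epoch lists its depths and test outcomes, and has probability $P_s(\omega)$. Let $V(\omega)$ be the sum of $|\langle u_t,u_j\rangle|^2$ over its successful tests. For $l\ge0$, let $\mathcal T_l$ consist of the transcripts that end with a sweep of depth $2^{-l}z_*$ and leave $t$ active. Only these can be followed by further contributions to $Y_h$. Call $\omega\in\mathcal T_l$ *quiet* if $V(\omega)\le\kappa$ and $q_t<1$ in its last sweep.

**Lemma 4.2.** (i) *For $s\in D$, the epoch contributes at most $\Omega^3/(4R)$ to $\mathbb E_sY_h$.*

(ii) *If $\omega\in\mathcal T_l$ is quiet, then $P_s(\omega)=0$ outside a square of side $R_l=8\tau2^{-l}R/\Omega$.*

(iii) *Every $\omega\in\mathcal T_l$ has $V(\omega)\le\tau$. If $\omega$ is not quiet, it multiplies $p_t$ by at least $A\kappa$.*

**Proof.** Given the past, a sweep is deep with probability $z_*^2\ge\|v_t\|^2R^2/(4\Omega^2)$. The epoch contains at most one deep sweep, so

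$$\mathbb E_s\sum_{\text{epoch}}\|v_t\|^2\le4\Omega^2/R^2. \tag{7}$$

Lemma 3.1(ii) and (3) give $\mathbb E_s\sum_{\text{epoch}}|Z_t|^2\le144\tau^3$. By Cauchy–Schwarz, the contribution is at most $24\Omega\tau^{3/2}/R$, which implies (i).

In the last sweep, $Z_t=\langle\Sigma^{-1/2}y_0,u_t\rangle+s\|v_t\|$, and $\omega$ determines the state. Thus (ii) follows from Lemma 3.1(i).

For (iii), the weight $p_t$ never reaches the cap $1$, because $t$ remains active. By (2), a sweep that adds $V_i$ to $V$ multiplies $p_t$ by at least $\max\{\mathrm e^{V_i},1+AV_i\}$. Hence $\mathrm e^V\le n/k$, and the total factor is at least $1+AV$. If $q_t\ge1$ in the last sweep, the factor is at least $1+A$. □

The next estimate bounds what an epoch reveals about $s$. It does not depend on the number of sweeps or scales.

**Lemma 4.3.** *Let $v\ge\kappa$. Let $Q'$ be a square of side $R'$ or an arc of length $R'$, and put $\vartheta=2^l\Omega\sqrt v\,R'/R$. Then*

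$$\sum_{\omega\in\mathcal T_l,\ V(\omega)\le v}\ \sup_{s\in Q'}P_s(\omega)\le\frac34\,4^{-l}\cdot\begin{cases}2+C_*\vartheta^2&\text{for a square},\\ 1+C_*\vartheta&\text{for an arc}.\end{cases}$$

**Proof.** Modify the epoch in two ways. A deep sweep always receives depth $2^{-l}z_*$. A test whose success would raise the running value of $V$ above $v$ is declared a failure, and so becomes a neutral node. The modified epoch is a finite tree in which $V\le v$ always, and (7) still holds. If $\tilde P_s$ is its law, each transcript in our sum satisfies $P_s(\omega)\le\frac34 4^{-l}\tilde P_s(\omega)$.

Write $c_j=|\langle u_t,u_j\rangle|$. The statistic $X$ of a test is affine in $s$, with $|\nabla X|=c_j\|v_t\|/\sigma$. By Proposition 2.3 we may take

$$\iota=C\,\frac{\|v_t\|^2}{\sigma^2}\,c_j^2\,\Big(g(X-b)+\mathrm e^{-2\tau}\mathbf 1\{b\le X\le b+1\}\Big).$$

In every stage, $\|v_t\|/\sigma\le\mu$, where $\mu=2^{l+1}\Omega/R$. The expected sum of $c_j^2g(X-b)$ over the remaining tests equals the expectation of $V$. So the first term contributes at most $C\mu^2v$.

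For the second term, recall that $Z_j$ is constant during a sweep. The interval $[b,b+1]$ is disjoint from its dilates by $2,4,8,\dots$. Each triple $(j,\zeta,b)$ therefore satisfies $b\le X\le b+1$ at no more than one scale $\sigma$, determined by $s$ and the state. Also, (1) gives the column norm bound $\sum_{j\text{ active}}c_j^2\le n/k$.

A stage with $\sigma>z_*$ is reached with probability $\sigma^2$. Apart from the factor $C\mathrm e^{-2\tau}$, these stages contribute on average at most $8(n/k)\|v_t\|^2$ per sweep. By (7), their total is at most $8(n/k)\mu^2$. Stages with $\sigma\le z_*$ occur in at most one sweep, and contribute at most another $8(n/k)\mu^2$.

Since $\mathrm e^{-2\tau}n/k\le\kappa\le v$, Proposition 2.4 applies to $\tilde P_s$ with $J=C\mu^2v$. □

**Proof of Theorem 4.1.** We induct on $h$, simultaneously for all states and squares. The case $h=0$ is trivial. Write $M=\Omega^3p_t^{-\alpha}$. By Lemma 4.2(i), the epoch contributes at most $MR/4$ to the integral.

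The rest of the run contributes at most

$$\sum_{l\ge0}\sum_{\omega\in\mathcal T_l}\int_{Q\cap D}P_s(\omega)F_\omega(s)\,\mathrm ds,$$

where $F_\omega(s)$ is the value of $\mathbb E_sY_{h-1}$ for the state reached by $\omega$.

For quiet $\omega$, bound $P_s(\omega)$ by its supremum on $Q$, and apply the induction hypothesis on the square from Lemma 4.2(ii). Weights never decrease, so the integral of $F_\omega$ there is at most $MR_l$. In Lemma 4.3 take $Q'=Q$ and $v=\kappa$, so that $\vartheta^2\le4^l$. The quiet transcripts contribute at most

$$\sum_{l\ge0}3C_*MR_l=\frac{48C_*\tau}{\Omega}MR\le\frac{MR}4 .$$

For the other transcripts in $\mathcal T_l$, divide $Q$ into $4^l$ squares of side $2^{-l}R$. On each of them, the induction hypothesis, Lemma 4.2(iii) and (6) bound the integral of $F_\omega$ by $\kappa M2^{-l}R$. In Lemma 4.3 take $v=\tau$, so that $\vartheta^2=\Omega^2\tau$. The contribution is at most

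$$\sum_{l\ge0}4^l\cdot4^{-l}\,3C_*\Omega^2\tau\cdot\kappa M2^{-l}R=6C_*\tau\Omega^2\kappa\,MR\le\frac{MR}4 .$$

The three contributions total less than $MR$. □

**Proof of Theorem 1.1.** Let $Y^{(t)}=\lim_hY_h$ for the index $t$, starting from the initial state. Fix $x$ and $\nu$ in $G$. By Lemma 3.1(iii) and (4), the final weights satisfy

$$\mathbb E\sum_jp_j\le k+18A\sum_{t\in T}|x_t|\,\mathbb EY^{(t)}. \tag{8}$$

To average the term with index $t$, condition on $\nu$ and the other coefficients. The event $G$ forces $s=x_t$ to lie in $D$ and in the unit disc. On this disc we may assume $a\le1$, after replacing $\lambda$ by $16\lambda$.

Tile the plane by squares of side $a$. The suprema of $|s|\,a^{-2}(1+|s|/a)^{-4}$ over the tiles have sum at most $C/a$. Theorem 4.1 and monotone convergence give

$$\mathbb E\big[\mathbf 1_G|x_t|Y^{(t)}\big]\le C\lambda\Omega^3(n/k)^\alpha .$$

Combine this with (5), (6) and (8). Since $\Lambda=1$, we have $\tau\le CL$ and $\log(1/\kappa)\le C\log L$. □

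**Proof of Theorem 1.2.** We first truncate (8). Fix $x$ and $\nu$ in $G$. The increments of $\sum_jp_j$ total at most $n$. Lemma 3.1(iii) and (4) bound their conditional means by predictable quantities with sum $\Xi=18A\sum_t|x_t|Y^{(t)}$.

The increments made before the partial sums of $\Xi$ exceed $n$ have expected total at most $\mathbb E\min\{n,\Xi\}$. The others have expected total at most $n\,\mathbb P\{\Xi>n\}$. Hence

$$\mathbb E\sum_jp_j\le k+36A\sum_{t\in T}\mathbb E\min\{n,|x_t|Y^{(t)}\}. \tag{9}$$

Condition as before. Again we may assume $a\le1$; a circle of larger radius is incompatible with $G$. We claim that, for integers $0\le i\le\Lambda$, every balanced state, and every arc $Q$ of the supporting curve with length $R\le\min\{1,2^ia/n\}$,

$$\int_{Q\cap D}\mathbb E_s\min\{n/a,Y_h\}\,|\mathrm ds|\le(i+1)M,\qquad M=\Omega^3p_t^{-\alpha}. \tag{10}$$

This is trivial if $i=0$ or $h=0$. Otherwise we induct on $h$. Truncation is subadditive, so we may split the integral into the same three parts as in Theorem 4.1.

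The epoch contributes at most $M/4$, by Lemma 4.2(i).

A quiet transcript confines $s$ to a square of side $R_l$. Its intersection with the curve lies in an arc of length at most $\pi\sqrt2R_l\le R/2$, to which (10) applies with $i-1$. By Lemma 4.3, the quiet transcripts contribute at most

$$iM\sum_{l\ge0}\tfrac34\,4^{-l}\big(1+C_*2^l\Omega\sqrt\kappa\big)=iM\Big(1+\frac{3C_*}{2\Omega\Lambda}\Big)\le\Big(i+\frac14\Big)M .$$

For the other transcripts in $\mathcal T_l$, divide $Q$ into $2^l$ equal arcs. They contribute at most

$$(i+1)\kappa M\sum_{l\ge0}2^l\cdot\tfrac34\,4^{-l}\big(1+C_*\Omega\sqrt\tau\big)\le2\Lambda\Omega^2\kappa M\le\frac M4 .$$

This proves (10).

Now use $\min\{n,|s|Y\}\le(a+|s|)\min\{n/a,Y\}$, and cover the curve by consecutive arcs of length $a$. The suprema of $(1+|s|/a)^{-2}$ over these arcs have bounded sum. So (10), with $i=\Lambda$, bounds the average over $G$ of each expectation on the right of (9) by $C\lambda\Lambda\Omega^3(n/k)^\alpha$.

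Finally, apply (5) and (6), noting that $\tau\le\log(n/k)+C\log\log16n$ and $\log(1/\kappa)\le C\log\log16n$. □

## 5. Dictionaries in general position

Suppose that every $r$ columns of $\Phi$ are linearly independent, where $r\le n$. Let $\gamma>0$ be the least singular value among the submatrices with $r$ columns. Let $\hat x$ be a least-squares solution supported on the output $S$.

**Corollary 5.1.** *For $\beta,\eta\in(0,1)$ and $\lambda\ge1$, there is $c=c(\beta,\eta,\lambda)>0$ with the following property. If $x$ is $\lambda$-generic and*

$$k\le c\,r\,(r/n)^\beta, \tag{11}$$

*then $\|\hat x-x\|\le7\varepsilon/\gamma$ on an event of probability at least $\mathbb P(G)-\eta$. On this event, $\hat x=x$ provided that $\nu=0$ and $\min_{t\in T}|x_t|>7\varepsilon/\gamma$. The same holds for weakly $\lambda$-generic $x$ if the right side of (11) is divided by $(\log16n)^{C(\beta)}$.*

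**Proof.** Put $\beta'=\beta/(1+\beta)$. The bound of Theorem 1.1 is at most $C(\beta)\lambda k(n/k)^{\beta'}$, and the bound of Theorem 1.2 is at most $(\log16n)^{C(\beta)}\lambda k(n/k)^{\beta'}$. With suitable constants, the hypothesis makes the relevant bound at most $\eta r/2$, and also ensures $k\le r/2$.

By Markov's inequality, $G$ holds and $|S\cup T|\le r$ with probability at least $\mathbb P(G)-\eta$. Then $\gamma\|\hat x-x\|\le\|\Phi(\hat x-x)\|\le7\varepsilon$. The lower bound on the coefficients forces $T\subset S$, so least squares is exact when $\nu=0$. □

For example, let $\nu=0$, and let the coefficients be independent centered complex Gaussians with standard deviations in a known interval $[a_-,a_+]$. Divide $y$ by $ka_+/\eta$, and take $\varepsilon=\gamma\eta^2a_-/(7k^2a_+)$. Then $G$ and the lower bound on the coefficients each fail with probability at most $\eta$. Under (11), recovery is exact with probability at least $1-3\eta$, in expected time polynomial in $m$, $n$ and $\log(a_+/(\eta\gamma a_-))$.

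When $r=m$ and $n=O(m)$, condition (11) reads $k\le cm$. It holds on every support, even if columns are nearly parallel and $\gamma$ is exponentially small. Taking $\Phi$ to be a parity-check matrix, we find that every complex linear code with minimum distance proportional to its length can be decoded in this time from a constant fraction of errors, at arbitrary fixed positions with independent complex Gaussian values.

Three questions remain open here. We do not know whether the overhead in Theorem 1.1 can be reduced to a power of $\log(16n/k)$. We do not know whether the dependence on $\log n$ in Theorem 1.2 is necessary. Our argument also does not cover coefficients whose only randomness is a sign.
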